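\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\etot}{\eta_{\mathrm{tot}}}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\textbf{Step \arabic*:},leftmargin=*}

\title{The Competitive Ratio of Uniform Task Systems with Machine Learned Advice, up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions can lower the competitive ratio of an online algorithm, and one would like to know by exactly how much. Rao \cite{Rao} studied uniform metrical task systems on $n$ states with an oracle that predicts saturation times with $\ell_1$ error at most $\eta_0$ per phase, and gave an $O(\min(\sqrt{\eta_0},\log n))$-competitive algorithm.

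We show that for all $n\ge2$ and $\eta_0\ge3$, the best randomized competitive ratio in this model is
\[
\min\Bigl\{\ln n,\ \tfrac12\ln\eta_0+\sqrt{2\ln\eta_0}-\tfrac14\ln\ln\eta_0\Bigr\}\pm O(1).
\]
Our algorithm does not know $\eta_0$, and our lower bound holds for every randomized algorithm.

The result also improves on what was known without advice. We characterize the randomized competitive ratio of uniform task systems exactly and prove that it is at most $\ln n+7$. This is within an additive constant of the lower bound $H_n$ of Borodin, Linial, and Saks \cite{BLS}. The best earlier upper bound that we know of is $\ln n+O(\log\log n)$.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

We ask how well a randomized algorithm can serve a uniform metrical task system when it is told, perhaps inaccurately, when each state will be saturated. Rao \cite{Rao} introduced this model and proved an upper bound of $O(\min(\sqrt{\eta_0},\log n))$, together with a lower bound logarithmic in $\eta_0$ for a restricted class of algorithms. An idea of Rohatgi \cite{Roh} for caching is enough to bring the upper bound down to $O(\min(\log\eta_0,\log n))$, so we regard the order of growth as known. Arguments of this kind count state transitions, and they determine the ratio only up to a constant factor.

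We determine it up to an additive constant. For $x\ge0$ put
\[
V(x)=a+2\sqrt a-\tfrac14\ln a,\qquad\text{where } a=\ln(x+e).
\]
Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that for all $n\ge2$ and $\eta_0\ge0$, the optimal ratio is
\begin{equation}\label{eq:main}
R(n,\eta_0)=\min\{\ln n,\ V(\sqrt{\eta_0})\}\pm O(1).
\end{equation}
For $\eta_0\ge 3$ this is the formula in the abstract. The upper bound remains true if the worst error $\eta_0$ is replaced by the total error divided by the optimal cost, which is never larger.

The term $\ln n+O(1)$ requires a new result on task systems without advice, which is Theorem \ref{thm:noadvice}. Finally, the oracle of \cite{Rao} has no ties. Theorem \ref{thm:ties} shows that if ties are unrestricted, then \eqref{eq:main} holds with $\eta_0$ in place of $\sqrt{\eta_0}$.

\subsection{Definitions}

A \emph{uniform task system} has states $1,\dots,n$, any two at distance $1$. A \emph{task} is a vector $T\in[0,\infty)^n$, and $e_i$ denotes the $i$th unit vector. The input is a finite sequence $\T^1,\T^2,\dots$ of tasks. A \emph{schedule} $\sigma$ starts at $\sigma(0)=1$. At time $t$ it pays $\T^t[\sigma(t)]$ for processing, plus $1$ for a \emph{transition} if $\sigma(t)\ne\sigma(t-1)$. An online algorithm sees $\T^t$ before choosing $\sigma(t)$. We write $\OPT$ for the least cost of a schedule. The \emph{free optimum} of a sequence is the least cost when the initial state may be chosen freely.

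The adversary is oblivious. An algorithm is \emph{$c$-competitive} if its expected cost is at most $c\cdot\OPT$ plus a constant independent of the input. We write $R(n)$ for the infimum of the ratios achievable without advice. Running time plays no role, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

The input is divided into \emph{phases} as in \cite{BLS}. A state $i$ is \emph{saturated} once its costs in the current phase sum to at least $1$, and $t_i$ is the time at which this first happens. The phase ends at time $\max_i t_i$. In a completed phase, any schedule either makes a transition or stays in a state that gets saturated. Hence there are at most $\OPT$ completed phases.

At the start of each phase, the \emph{Predicted Saturation Time oracle} of \cite{Rao} announces numbers $h[1],\dots,h[n]$. The \emph{error} of a completed phase is $\eta=\sum_i|h[i]-t_i|$, and $\etot$ is the sum of the errors of all completed phases. The analysis in \cite{Rao} treats both $(h[i])_i$ and $(t_i)_i$ as lists of distinct integers. Until Section \ref{sec:ties}, we assume that in every completed phase \emph{at least one} of the two lists consists of distinct integers. In our lower bound both do. We write $R(n,\eta_0)$ for the infimum of the ratios achievable when every completed phase has error at most $\eta_0$.

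\subsection{Previous Work}

\subsubsection{Metrical Task Systems}

Borodin, Linial, and Saks \cite{BLS} proved that $H_n\le R(n)\le2H_n$, where $H_n$ is the $n$th harmonic number. Irani and Seiden \cite{IS} lowered the upper bound to $H_n+O(\sqrt{\log n})$. Abernethy, Bartlett, Buchbinder, and Stanton \cite{ABBS} obtained $\ln n+O(\log\log n)$ by regularization; see also the primal-dual approach of Bansal, Buchbinder, and Naor \cite{BBN}. Work functions and the splitting of tasks into small pieces, both used below, go back to \cite{BLS}.

Our basic algorithm is a \emph{random playout}: it evaluates a position by continuing the game at random until the adversary's budget is spent. This idea is due to Abernethy, Warmuth, and Yellin \cite{AWY} and to Abernethy and Warmuth \cite{AW}, who also apply it to a restricted task system problem. What we add is a random continuation for which the playout is optimal against arbitrary tasks, and sharp estimates of its length.

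We use the following result as a black box. It is also stated as Theorem 7 in the arXiv version of \cite{ACEPS}.

\begin{lemma}[Blum and Burch \cite{BB}]\label{lem:bb}
Given $k$ online algorithms for a task system of diameter $1$ and $0<\epsilon<1/2$, there is a randomized online algorithm whose expected cost on every input is at most $1+\epsilon$ times the least of their costs, plus $O(\epsilon^{-1}\ln k)$.
\end{lemma}

The lemma extends to the expected costs of randomized algorithms, by conditioning on their random bits and using $\E\min\le\min\E$.

\subsubsection{Machine Learned Advice}

Lykouris and Vassilvitskii \cite{LV} introduced caching with predicted arrival times. For cache size $k$ and total error $\eta$, Rohatgi \cite{Roh} obtained the ratio $O(1+\min(\log(\eta/\OPT),\log k))$ by trusting the oracle once and then acting at random. Further bounds appear in \cite{Roh,Wei}. Recently, Chen et al.\ \cite{Chen} combined optimality under perfect predictions with a worst-case ratio of $H_k+O(1)$. Skachkov et al.\ \cite{SPDD} improved this to $H_k$ and found the dependence on the error up to a constant factor. Caching has no partial processing costs, and those costs are the source of the term $\sqrt{2\ln\eta_0}$ in our result.

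For task systems, \cite{ACEPS,CSW} study oracles that recommend a state, and \cite{CTT} studies dual predictions. Their error measures differ from the one used here. The closest work to ours is \cite{Rao}. From it we take the model and the observation that error $\eta_0$ lets the adversary permute about $\sqrt{\eta_0}$ states. Its randomized lower bound is $\frac12\ln\eta_0+O(1)$ for large $n$, and is stated for algorithms that leave a state exactly when it becomes saturated.

\section{Results}

We begin with a random input against which no online strategy helps. We then turn this input into an algorithm, add the advice, and prove a matching lower bound.

\subsection{A Motivating Discussion}

Suppose the advice has narrowed the last state to be saturated down to $m$ possibilities. Staying in a random unsaturated one costs about $\ln m$ in transitions, and possibly as much again in processing. To avoid this factor of two, an algorithm must sometimes leave a state before it is saturated. Deciding when to leave is a ski rental problem (see \cite{KMMO}), and it is well known that a memoryless input makes all ski rental strategies equally good.

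Specifically, let the algorithm's state be charged $\delta$, and after each charge let another follow with probability $q$, where $1-\delta\le q<1$. An algorithm that accepts $k$ charges and leaves on seeing the next one pays, in expectation,
\begin{equation}\label{eq:ski}
\delta\sum_{0\le j<k}q^j+q^k\ \ge\ 1\qquad(k=0,1,\dots,\infty).
\end{equation}

Letting $\delta\to0$ suggests the following \emph{burst process} on $m$ states. Each state has an independent Poisson clock of rate $1$. When the clock of $i$ rings, the task $Xe_i$ is issued, where $X$ is a fresh exponential variable of mean $1$. We call this task a \emph{burst}. Let $D_i(z)$ be the least cost of serving the bursts up to clock time $z$ when starting in state $i$. Let $D(z)=\min_iD_i(z)$, and for $B>0$ define
\[
U_m(B)=\E\inf\{z\ge0: D(z)\ge B\}.
\]
If the bursts are revealed gradually, \eqref{eq:ski} suggests that an online algorithm pays at least $1$ per unit of clock time. It would then pay $U_m(B)$ while the optimum pays about $B$. The next subsection shows that this input is essentially the worst one. First we estimate $U_m(B)$.

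We need a few analytic facts. Put
\[
I(z)=\sum_{k\ge0}\frac{z^k}{(k!)^2},\qquad f(z)=z-2\sqrt z+\tfrac14\ln z .
\]
Then $I(z)=I_0(2\sqrt z)$, where the modified Bessel function satisfies $I_0(x)\sim e^x/\sqrt{2\pi x}$ as $x\to\infty$ \cite[9.7.1]{AS}. Also $f'(z)=(1-1/(2\sqrt z))^2$. Therefore
\begin{equation}\label{eq:f}
e^{-z}I(z)=\Theta(e^{-f(z)})\quad\text{and}\quad f'(z)\ge\tfrac12\qquad(z\ge3).
\end{equation}
With $a=\ln(x+e)$ we have $a\le V(x)\le(\sqrt a+1)^2$ and $1\le dV/da\le2$. So $V$ is increasing, $V\ge V(0)=3$, and
\begin{equation}\label{eq:V}
f(V(x))=\ln(x+e)\pm O(1),\qquad V(y)-V(x)\le2\ln\frac{y+e}{x+e}\quad(y\ge x\ge0).
\end{equation}

\begin{lemma}\label{lem:U}
For all $m\ge1$ and $B>0$:
\begin{enumerate}[label=\upshape(\alph*)]
\item $U_m(B)\le(\ln m+7)(B+1)+4$;
\item $U_m(1)\le V(m)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda=(\ln m+7)/2$ and $\rho=\lambda/(1+\lambda)$, and let $z_0=(\ln m)/\rho=2\lambda-5-7/\lambda$. The total cost $C$ that one state receives in an interval of length $z$ satisfies $\E e^{-\lambda C}=e^{-\rho z}$. So the least total $M(z)$ among the $m$ states satisfies
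\[
\phi(z):=\E e^{-\lambda M(z)}\le\min\{1,me^{-\rho z}\}=\min\{1,e^{-\rho(z-z_0)}\}.
\]

Fix an integer $N\ge1$ and a schedule attaining $D(N)$. Among the intervals $(j-1,j]$ with $1\le j\le N$, mark the last one and every one in which the schedule makes a transition. Cutting after each marked interval gives blocks of positive integer lengths $d_1,\dots,d_k$ with sum $N$. The schedule makes at least $k-1$ transitions, and it stays in one state for the first $d_j-1$ time units of block $j$. Thus
\[
D(N)+1\ge\sum_{j=1}^k(1+M_j),
\]
where $M_j$ is the least total cost of a state in those $d_j-1$ time units. For a fixed composition $(d_1,\dots,d_k)$ of $N$, the $M_j$ are independent. Summing over all compositions gives
\[
e^{N/2}\,\E e^{-\lambda(D(N)+1)}\le S_N:=\sum_{(d_1,\dots,d_k)}\ \prod_{j=1}^k b(d_j),\qquad\text{where } b(d)=e^{d/2-\lambda}\phi(d-1).
\]

The function $e^{z/2}\min\{1,e^{-\rho(z-z_0)}\}$ is unimodal on $\mathbb R$. Its maximum is $e^{z_0/2}$ and its integral is
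\[
e^{z_0/2}\Bigl(2+\frac1{\rho-1/2}\Bigr)=e^{z_0/2}\Bigl(4+\frac4{\lambda-1}\Bigr).
\]
Its sum over the integers is at most the maximum plus the integral. As $\lambda\ge7/2$ and $z_0\le2\lambda-5$, we get
\[
\sum_{d\ge1}b(d)\le e^{1/2-\lambda+z_0/2}\Bigl(5+\frac4{\lambda-1}\Bigr)\le6.6\,e^{-2}<1 .
\]
Setting $S_0=1$, we have $S_N=\sum_{d=1}^Nb(d)S_{N-d}$, so $S_N\le1$ by induction. Markov's inequality now gives $\Pr[D(N)<B]\le e^{\lambda(B+1)-N/2}$. Hence
\[
U_m(B)\le\sum_{N\ge0}\min\{1,e^{\lambda(B+1)-N/2}\}\le2\lambda(B+1)+1+\frac1{1-e^{-1/2}}\le 2\lambda(B+1)+4.
\]

(b) A transition costs $1$, so $D(z)<1$ only if some state has total cost below $1$. A sum of $k$ independent exponentials is below $1$ with probability at most $1/k!$, since their joint density is at most $1$. Thus $\Pr[D(z)<1]\le me^{-z}I(z)$. By \eqref{eq:f} and \eqref{eq:V}, this is $O(e^{-(z-V(m))/2})$ for $z\ge V(m)$. Integrating over $z$ proves the claim.
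\end{proof}

\subsection{The Playout Algorithm}

\begin{theorem}\label{thm:playout}
For every set of $m$ states and every $B>0$, there is a randomized online algorithm \textsc{Playout}$(B)$ with the following property. From any initial state, its expected cost is at most $U_m(B)+2$ on every sequence whose free optimum on these $m$ states is less than $B$.
\end{theorem}

The algorithm uses the expected remaining length of the burst process as a potential. Its probability of being in state $i$ is the expected drop in potential caused by one burst at $i$. Formally, for $w\in[0,\infty)^m$ let
\begin{gather*}
\tau(w)=\inf\{z\ge0:\min_i(w_i+D_i(z))\ge B\},\\
G(w)=\E\,\tau(w),\qquad p_i(w)=G(w)-\E\,G(w+Xe_i),
\end{gather*}
where $X$ is exponential with mean $1$. The function $G$ is nonnegative and nonincreasing in every coordinate, and $G(0)=U_m(B)<\infty$. Call $w$ \emph{admissible} if $\max w-\min w\le1$ and $\min w<B$.

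\begin{lemma}\label{lem:p}
Let $w$ be admissible.
\begin{enumerate}[label=\upshape(\alph*)]
\item The vector $p(w)$ is a probability distribution, and $p_i(w)=0$ if $w_i=1+\min w$.
\item If $\delta\ge0$ and $w'=w+\delta e_i$ is admissible, then $p_j(w')\ge p_j(w)$ for all $j\ne i$, and
\[
G(w)-G(w')\ge p_i(w)-p_i(w')+\delta\,p_i(w').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity of $G$ gives $p_i(w)\ge0$. The first burst arrives after expected time $1/m$, and it equals $Xe_k$ for a uniformly random $k$. Since $\min w<B$, the time $\tau(w)$ is not earlier than this burst. Let $D'_j$ be the analogue of $D_j$ for the later bursts. From the first burst on,
\[
D_i=\min_j\bigl(\mathbf 1[j\ne i]+X\mathbf 1[j=k]+D'_j\bigr).
\]
Admissibility gives $\min_i(w_i+\mathbf 1[j\ne i])=w_j$, so
\[
\min_i(w_i+D_i)=\min_j\bigl((w+Xe_k)_j+D'_j\bigr).
\]
Therefore $G(w)=\frac1m+\frac1m\sum_k\E\,G(w+Xe_k)$, which says that $\sum_kp_k(w)=1$.

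If $w_i=1+w_j$, then $w_i+D_i\ge w_j+D_j$ at all times, because $D_j\le1+D_i$. Raising $w_i$ then leaves $\tau(w)$ unchanged, so $p_i(w)=0$.

(b) Fix an outcome of the burst process. Each $D_k$ is nondecreasing, so $\tau(w)=\max_k\tau_k(w_k)$, where $\tau_k(x)=\inf\{z\ge0:x+D_k(z)\ge B\}$ is nonincreasing in $x$. For $j\ne i$ and $x\ge0$,
\[
\tau(w)-\tau(w+xe_j)=\max\{\tau_j(w_j),\gamma\}-\max\{\tau_j(w_j+x),\gamma\},\qquad\gamma=\max_{k\ne j}\tau_k(w_k).
\]
The difference is a nonincreasing function of $\gamma$, and raising $w_i$ cannot increase $\gamma$. Taking expectations shows that $p_j$ is nondecreasing in $w_i$. Every point between $w$ and $w'$ is admissible, so by (a), $p_i(w+se_i)$ is nonincreasing for $s\in[0,\delta]$.

Put $g(s)=G(w+se_i)$ and $\bar g(s)=\E\,g(s+X)=e^s\int_s^\infty e^{-x}g(x)\,dx$. Then $g(s)=p_i(w+se_i)+\bar g(s)$. The function $\bar g$ is absolutely continuous on $[0,\delta]$, and $\bar g'(s)=\bar g(s)-g(s)=-p_i(w+se_i)$ almost everywhere. Hence
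\[
G(w)-G(w')=p_i(w)-p_i(w')+\int_0^\delta p_i(w+se_i)\,ds,
\]
and the integral is at least $\delta\,p_i(w')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:playout}]
Let $\epsilon=\min\{1,1/U_m(B)\}$. We may assume that all task entries are at most $\epsilon$. Indeed, split each task $T$ into equal small pieces, which does not increase the optimum. Simulate the algorithm on the pieces, and process $T$ in the cheapest of the states used for its pieces. This does not increase the processing cost. It does not increase the number of transitions either, since the new sequence of states is a subsequence of the simulated one.

The algorithm maintains the work function $w$. Initially $w=0$, and a task $T$ changes it to
\[
w'_i=\min\bigl\{w_i+T[i],\ 1+\min_j(w_j+T[j])\bigr\}.
\]
The minimum of the work function is the free optimum so far, so the work function is always admissible. Moreover $\Delta=w'-w$ lies in $[0,\epsilon]^m$. The algorithm first pays at most $1$ to enter a state with law $p(0)$. It processes $T$ in a state with law $p(w')$, and makes a transition with probability equal to the total variation distance between $p(w)$ and $p(w')$.

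Consider one task. If $\Delta_i\ne T[i]$, then $w'_i=1+\min w'$ and so $p_i(w')=0$. The expected processing cost is therefore $\sum_i\Delta_ip_i(w')$.

Number the states so that $w_1\le\dots\le w_m$, and let $u^i=(w'_1,\dots,w'_i,w_{i+1},\dots,w_m)$ for $0\le i\le m$. Each $u^i$ is admissible: we have $\min u^i\le\min w'<B$, and for $j\le i<k$,
\[
w'_j\le w_j+1\le w_k+1\qquad\text{and}\qquad w_k\le w_j+1\le w'_j+1.
\]
By Lemma \ref{lem:p}(b), in passing from $p(u^{i-1})$ to $p(u^i)$ only state $i$ loses probability. Let $\mu_i$ be the amount it loses, and let $\mu=\sum_i\mu_i$. The expected transition cost is at most $\mu$. The number $p_i(w')-p_i(u^i)$ is the probability that state $i$ gains in the passages after the $i$th. These numbers are nonnegative and sum to at most $\mu$. So the expected cost of the task is at most
\[
\mu+\epsilon\mu+\sum_i\Delta_ip_i(u^i)\le(1+\epsilon)\sum_i\bigl(\mu_i+\Delta_ip_i(u^i)\bigr)\le(1+\epsilon)\bigl(G(w)-G(w')\bigr),
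\]
by Lemma \ref{lem:p}(b) again. Summing over tasks, the total is at most $1+(1+\epsilon)G(0)\le U_m(B)+2$.
\end{proof}

Taking $B$ large determines the competitive ratio without advice.

\begin{theorem}\label{thm:noadvice}
For all $n\ge2$ and $B>0$,
\[
\frac{U_n(B)}{B+2}\le R(n)\le\frac{U_n(B)+3}{B}.
\]
The upper bound is achieved with additive constant $U_n(B)+3$. Consequently
\[
R(n)=\lim_{B\to\infty}\frac{U_n(B)}B\le\ln n+7 .
\]
\end{theorem}

\begin{proof}
For the upper bound, split the tasks as above so that all entries are at most $1$. Divide the input into epochs, each ending with the first task that brings its free optimum to $B$ or more. In each epoch, run a fresh copy of \textsc{Playout}$(B)$, except that the task ending the epoch is processed without moving. Every epoch costs at most $U_n(B)+3$ in expectation, and there are at most $\OPT/B$ completed epochs.

For the lower bound, fix $0<\delta<1$. A \emph{block} consists of the bursts up to and including the one that brings $D$ to $B$ or more. By Wald's identity, a block has $nU_n(B)$ bursts in expectation. Concatenate many independent blocks, and present each burst $Xe_i$ as $\lceil X/\delta\rceil$ copies of the task $\delta e_i$.

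Fix a deterministic online algorithm and condition on the bursts so far. The next burst is at the algorithm's state with probability $1/n$. In that case it costs at least $1$ in expectation, by \eqref{eq:ski} with $q=e^{-\delta}$. So the expected online cost of a block is at least $U_n(B)$.

An offline schedule pays at most $1$ to reach the best initial state of the block, less than $B$ for all bursts but the last, and at most $1$ to avoid the last. Rounding adds at most $\delta$ per burst. Its expected cost per block is thus at most $B+2+\delta nU_n(B)$. Yao's principle and $\delta\to0$ give the lower bound.

The last statement follows by letting $B\to\infty$ and using Lemma \ref{lem:U}(a).
\end{proof}

\subsection{Using the Advice}

A phase corresponds to the budget $B=1$. We use the advice to reach, at small cost, a time when few states remain unsaturated, and then run \textsc{Playout}$(1)$ on those states.

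Within a phase, rank the states by decreasing prediction, breaking any ties by index, and let $\Top(k)$ be the first $k$ states. Let $A_t$ be the set of states still unsaturated after task $t$. The algorithm knows $A_t$ before it processes that task. Algorithm \ref{alg:filter} takes a positive integer $m_0$, which is a guess for the square root of the error.

\begin{algorithm}[ht]
\DontPrintSemicolon
$m\gets m_0$\;
\For{each task $\T^t$ of the phase}{
  \uIf{$A_t=\emptyset$}{process $\T^t$ in its cheapest state\;}
  \uElseIf{a playout has been started in this phase}{pass $\T^t$ to it\;}
  \Else{
    \While{$|A_t|>4m$ and $|A_t\cap\Top(2m)|\le m$}{$m\gets2m$\;}
    \eIf{$|A_t|>4m$}{
      process $\T^t$ in the first member of $A_t$ in $\pi_m$, a uniformly random ordering of $\Top(2m)$ drawn once for each value of $m$\;
    }{
      start \textsc{Playout}$(1)$ on the set $A_t$, with $\T^t$ as its first task\;
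    }
  }
}
\caption{One phase of \textsc{Filter}$(m_0)$}\label{alg:filter}
\end{algorithm}

The values of $m$ and the starting time of the playout depend only on the input. As in \cite{Rao,Roh}, we charge inversions of the predicted order to the error.

\begin{lemma}\label{lem:double}
If the value $m$ is doubled in a completed phase of error $\eta$, then $\eta\ge m^2$. Without any assumption on ties, $\eta\ge m$.
\end{lemma}

\begin{proof}
Suppose the doubling occurs at time $t$. Then at least $m$ states $i\in\Top(2m)$ have $t_i\le t$, and at least $3m$ states $j\notin\Top(2m)$ have $t_j>t$. For any such $i$ and $j$,
\[
|h[i]-t_i|+|h[j]-t_j|\ge(h[i]-h[j])+(t_j-t_i).
\]
The first term on the right is nonnegative and the second is at least $1$. Summing over $m$ disjoint pairs gives $\eta\ge m$.

If the predictions are distinct integers, use the $m$ such states $j$ with the smallest predictions. The first term is then at least $2m$ for every pair. If the true times are distinct, use the $m$ such states $j$ with the largest true times. The second term is then at least $2m$. In both cases $\eta\ge2m^2$.
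\end{proof}

\begin{lemma}\label{lem:filter}
For $1\le m_0\le2n$, the expected cost of \textsc{Filter}$(m_0)$ is at most
\[
\bigl(V(m_0)+O(1)\bigr)\OPT+O(\etot/m_0^2)+O(\log n).
\]
\end{lemma}

\begin{proof}
Fix a phase and a value of $m$ for which $\pi_m$ is used. At the last time it is used, more than $m$ states of $\Top(2m)$ are unsaturated. The algorithm never goes past the first of these in $\pi_m$, and the expected position of that state is at most $(2m+1)/(m+2)<2$. Each state used costs at most $1$ to enter and less than $1$ in processing. So this value of $m$ costs at most $4$ in expectation.

Let $m_*$ be the final value of $m$. The playout, if there is one, runs on at most $4m_*$ states. One of them is still unsaturated after the last task passed to it, so the free optimum of those tasks is less than $1$. By Theorem \ref{thm:playout} and Lemma \ref{lem:U}(b), the playout costs at most $V(4m_*)+O(1)$. By \eqref{eq:V}, the expected cost of the phase, apart from a task that completes it, is at most
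\begin{equation}\label{eq:phase}
V(m_0)+O\bigl(1+\ln(m_*/m_0)\bigr).
\end{equation}
We always have $m_*\le2n$, so an unfinished last phase costs $O(\log n)$. In a completed phase of error $\eta$, Lemma \ref{lem:double} gives $m_*\le\max\{m_0,2\sqrt\eta\}$. Then \eqref{eq:phase} is at most $V(m_0)+O(1+\eta/m_0^2)$.

A task $T$ that completes a phase costs at most $1+\min_iT[i]$, and these minima sum to at most $\OPT$ over the whole input. As there are at most $\OPT$ completed phases, the lemma follows.
\end{proof}

\subsection{Adjusting for Robustness}

It remains to remove the guess $m_0$ and to guard against useless advice. Let $\bar\eta=\etot/\OPT$, with $\bar\eta=0$ if $\OPT=0$.

\begin{theorem}\label{thm:upper}
For every $n\ge2$ there is a randomized online algorithm, given no bound on the error, whose expected cost on every input is at most
\[
\Bigl(\min\{\ln n,\ V(\sqrt{\bar\eta})\}+O(1)\Bigr)\OPT+O(\log^2n).
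\]
In particular, $R(n,\eta_0)\le\min\{\ln n,V(\sqrt{\eta_0})\}+O(1)$.
\end{theorem}

\begin{proof}
Consider the algorithms \textsc{Filter}$(m_0)$ for all powers of two $1\le m_0\le2n$, together with the algorithm of Theorem \ref{thm:noadvice} for $B=\lceil\ln n\rceil$. On every input, one of them meets the stated bound.

\textbf{Case 1:} $V(\sqrt{\bar\eta})\ge\ln n$. By Lemma \ref{lem:U}(a), the algorithm without advice costs at most $(\ln n+O(1))\OPT+O(\log^2n)$.

\textbf{Case 2:} $V(\sqrt{\bar\eta})<\ln n$. Then $\sqrt{\bar\eta}<n$. Let $m_0\le2n$ be the least power of two that is at least $\max\{1,\sqrt{\bar\eta}\}$. We have $\etot/m_0^2\le\OPT$, and $V(m_0)\le V(\sqrt{\bar\eta})+O(1)$ by \eqref{eq:V}. Lemma \ref{lem:filter} gives the bound.

Now combine these $O(\log n)$ algorithms by Lemma \ref{lem:bb} with $\epsilon=1/(3\ln n)$. The ratio being multiplied by $1+\epsilon$ is at most $\ln n+O(1)$, so it grows by $O(1)$. The additive term remains $O(\log^2n)$.

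Finally, if every completed phase has error at most $\eta_0$, then $\etot\le\eta_0\OPT$, so $\bar\eta\le\eta_0$.
\end{proof}

\subsection{A Lower Bound for All Randomized Algorithms}

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $\eta_0\ge0$, we have $R(n,\eta_0)\ge\min\{\ln n,V(\sqrt{\eta_0})\}-O(1)$. This holds even if the algorithm knows $\eta_0$, and even if in every phase both the predicted and the true saturation times are distinct integers.
\end{theorem}

The adversary would like to run the burst process on about $\sqrt{\eta_0}$ states. There are two obstacles. Presenting bursts one at a time takes so long that the error becomes too large, so we present them in parallel. Also, moving to the last state to be saturated and staying there can cost the offline schedule nearly $2$. We therefore hide a free state among those that are already saturated, about which the oracle has nothing more to say.

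\begin{proof}
Let
\[
m=\bigl\lfloor\min\{\sqrt{\eta_0/2},\ n/3\}\bigr\rfloor,\qquad g=n-m-1.
\]
If $m$ is below an absolute constant, then $n$ or $\eta_0$ is bounded and there is nothing to prove. So assume $m$ is large, note that $g\ge m$, and set
\begin{equation}\label{eq:params}
L=\lfloor\min\{V(m),\ln g\}\rfloor,\qquad K=16L,\qquad\delta=1/K.
\end{equation}
By \eqref{eq:V} and $V(m)\ge\ln m$, we have $L\ge\min\{\ln n,V(\sqrt{\eta_0})\}-O(1)$. Since $L=\Theta(\log m)$, we also have $L\ge3$ and $LK^2\le m$.

Call the last $m$ states \emph{late} and the others \emph{early}. Each phase starts with a distinguished early state $x$, which is state $1$ in the first phase. The other $g$ early states are the \emph{candidates}. A phase is generated as follows.

\begin{steps}
\item Issue $e_i$ for every early state $i$, in order of index except that $x$ comes last.

\item Draw independent \emph{rounds}. In a round, each of the $n$ states is \emph{hit} independently with probability $\delta$. Each hit state draws an independent integer $Y\ge1$ with $\Pr[Y\ge k]=(1-\delta)^{k-1}$. The round has $K$ tasks. In the $k$th, each hit state with $Y\ge k$ is charged $\delta$ if $k<K$, and is charged $1$ if $k=K$. All other entries are $0$.

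A round is \emph{fatal} if after it all late states would be saturated, or all candidates would have been hit in this phase. Issue rounds until $LK$ have been issued or a fatal round is drawn. The fatal round is not issued.

Each task is issued in pieces. The first piece is its restriction to the states that it does not newly saturate. It is followed by one piece for each state that it newly saturates.

\item Issue $e_i$ for every late state $i$ that is still unsaturated.
\end{steps}

Step 3 is nonempty, so these tasks form exactly one phase, and no two states are saturated at the same time.

The oracle predicts the early states exactly. To the late states it assigns, in order of index, the first $m$ times after Step 1. Steps 2 and 3 together take at most $LK^2+m\le2m$ time steps. So the error is at most $2m^2\le\eta_0$.

Let $y$ be the first candidate that is not hit in any issued round. An offline schedule stays in $x$ until the task $e_x$ of Step 1 arrives, and then moves to $y$ for the rest of the phase. It pays exactly $1$. We take $y$ as the distinguished state of the next phase, so that $\OPT$ is at most the number of phases.

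The predictions reveal nothing about the rounds. By Lemma \ref{lem:rounds} below, applied conditionally on the earlier phases, every deterministic algorithm pays at least $L-O(1)$ per phase in expectation. Yao's principle completes the proof.
\end{proof}

\begin{lemma}\label{lem:rounds}
Suppose Step 2 starts with $m$ late states that have received no cost in the phase and with $g$ candidates. Let its parameters be as in \eqref{eq:params}, with $L\ge3$. Then every deterministic online algorithm pays at least $L-O(1)$ in expectation during Step 2, whether or not tasks are issued in pieces.
\end{lemma}

\begin{proof}
Let $F$ be the index of the first fatal round in an infinite sequence of independent rounds. For $r\le F$, let $Z_r$ be what the algorithm would pay in round $r$, up to and including its first transition, if that round were issued. Here we extend the algorithm arbitrarily to inputs on which it is undefined. We always have $Z_r\le3$.

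Condition on the rounds before $r$, and let $i$ be the algorithm's state after them. With probability $\delta$, state $i$ is hit in round $r$. Condition on this and on the draws of all other states, and let $Y$ be the draw of $i$. Let $k$ be the number of charges to $i$ that the algorithm accepts before its first transition when $Y\ge K$. On the event $Y\ge j$, the first $j$ tasks of the round, including their division into pieces, are the same as when $Y\ge K$. So for $j\le k$ the algorithm pays the $j$th charge whenever $Y\ge j$. If $k<K$, it also makes a transition whenever $Y\ge k+1$. By \eqref{eq:ski} with $q=1-\delta$, its expected payment is at least $1$. The case $k=K$ gives the same bound as $k=K-1$, because the last charge is $1$.

Thus $Z_r$ has conditional expectation at least $\delta$, given the earlier rounds. The event $r\le F$ is determined by those rounds, and only round $F$ is withheld. The expected cost is therefore at least
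\begin{equation}\label{eq:rounds}
\delta\,\E\min\{F,LK\}-3=L-3-\delta\sum_{r=0}^{LK-1}\Pr[F\le r].
\end{equation}

Fix $r$ with $z=r\delta\in[3,L]$. A candidate avoids being hit for $r$ rounds with probability
\[
(1-\delta)^r\ge e^{-z-z\delta}\ge e^{-z}/2 .
\]
A late state that is hit $k$ times stays unsaturated exactly when its $k$ draws sum to at most $K-1$. This has the probability of at least $k$ successes in $K-1$ independent trials of success probability $\delta$. So the probability $s$ that a late state is unsaturated after $r$ rounds satisfies
\[
s\ge\sum_{k\le2\sqrt z}\binom rk\delta^k(1-\delta)^r\cdot\binom{K-1}k\delta^k(1-\delta)^{K-1}.
\]
In this range $k^2\le K/4$ and $r\ge K$, which gives
\[
\binom rk\delta^k\ge\frac34\cdot\frac{z^k}{k!}\qquad\text{and}\qquad\binom{K-1}k\delta^k\ge\frac34\cdot\frac1{k!}.
\]
Also $(1-\delta)^{K-1}\ge1/e$. Since $\sum_kk^2z^k/(k!)^2=zI(z)$, the terms with $k>2\sqrt z$ contribute at most a quarter of $I(z)$. It follows that $s=\Omega(e^{-z}I(z))=\Omega(e^{-f(z)})$.

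As $z\le L\le V(m)$, \eqref{eq:f} and \eqref{eq:V} give $ms=\Omega(e^{(L-z)/2})$. As $L\le\ln g$, we have $ge^{-z}\ge e^{L-z}$. The states are independent, so for an absolute constant $c>0$,
\[
\Pr[F\le r]\le e^{-ms}+e^{-ge^{-z}/2}\le2\exp\bigl(-ce^{(L-z)/2}\bigr).
\]
Bounding the terms with $z<3$ by $1$, we conclude that
\[
\delta\sum_{r=0}^{LK-1}\Pr[F\le r]\le3+2\int_0^\infty\exp(-ce^{u/2})\,du=O(1).
\]
Substituting in \eqref{eq:rounds} proves the lemma.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

\subsection{Comment on Ties}\label{sec:ties}

If both the predicted and the true times may coincide, error $\eta_0$ conceals the order of about $\eta_0$ states.

\begin{theorem}\label{thm:ties}
With no restriction on ties, the optimal randomized competitive ratio for error at most $\eta_0$ per phase is $\min\{\ln n,V(\eta_0)\}\pm O(1)$.
\end{theorem}

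\begin{proof}
For the upper bound, Lemma \ref{lem:double} now gives $m_*\le\max\{m_0,2\eta\}$ in \eqref{eq:phase}. So Lemma \ref{lem:filter} holds with $\etot/m_0$ in place of $\etot/m_0^2$. The proof of Theorem \ref{thm:upper} then applies with $\bar\eta$ in place of $\sqrt{\bar\eta}$.

For the lower bound, take $m=\lfloor\min\{\eta_0,n\}/3\rfloor$, which we may assume is large. Let $g=n-m-1$, define $L$ by \eqref{eq:params}, and put $J=L^2$. Then $L\ge\min\{\ln n,V(\eta_0)\}-O(1)$. We modify the phase of Theorem \ref{thm:lower}. The oracle now predicts that every late state is saturated by the first task after Step 1.

After Step 1, declare all late states and all candidates \emph{live}. For $j=1,\dots,J-1$, shrink the live late states and the live candidates to uniformly random subsets of sizes $\lceil m/(j+1)^2\rceil$ and $\lceil g/(j+1)^2\rceil$. After each shrinking, issue a task that charges $1$ to every state that is not live. The $j$th such task charges the algorithm's previous state with probability at least $1-j^2/(j+1)^2-j^2/m$, and the algorithm then pays at least $1$. Since $J^3\le m$, these tasks cost at least $2\ln J-O(1)$ in expectation.

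Next run Step 2 without pieces, using only the $m'=\lceil m/J^2\rceil$ live late states and the $g'=\lceil g/J^2\rceil$ live candidates to define fatal rounds. All $n$ states can still be hit. Take the parameters $L',K'$ given by \eqref{eq:params} for $m'$ and $g'$. Finish by merging the tasks of Step 3 into one.

With $a=\ln(m+e)$ and $a'=\ln(m'+e)$, we have $0\le a-a'\le2\ln J$ and $J=O(a^2)$. Hence
\[
V(m)-V(m')\le(a-a')(1+2/\sqrt a)\le2\ln J+O(1).
\]
Also $\ln g'\ge\ln g-2\ln J$, so $L'\ge L-2\ln J-O(1)$. By Lemma \ref{lem:rounds}, the whole phase costs the algorithm at least $L-O(1)$ in expectation. The offline cost is $1$, as before.

The error of a late state is the number of tasks after Step 1 that leave it unsaturated. Step 2 has at most $L'K'^2\le256L^3\le J^2$ tasks. So the error of the phase is at most
\[
\sum_{j=2}^J\lceil m/j^2\rceil+m'J^2\le2m+J+J^2\le3m\le\eta_0 .
\]
Yao's principle again completes the proof.
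\end{proof}

\section{Conclusion}

One random input governs uniform task systems both with and without advice. With a large budget, the burst process gives the exact ratio $R(n)$, which is $\ln n+O(1)$. With budget $1$, it gives the cost of the uncertainty that the predictions leave in each phase. Up to an additive constant, the optimal ratio with advice is the smaller of these two quantities.

\subsection{Future Work}

We have not determined the additive constants. In particular, \eqref{eq:main} does not identify the best ratio for small fixed $\eta_0$, and we do not know whether $R(n)-\ln n$ converges. The probabilities used by \textsc{Playout} are defined by expectations, and a simple closed-form rule with ratio $\ln n+O(1)$ would be of interest. It is also open whether a similar random input is extremal for weighted stars or other metrics.

\end{document}
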